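# A short proof of the risk bound for square-root thresholds in wavelet regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Antoniadis and Fryzlewicz showed that, in equispaced regression with Gaussian noise of known variance, their SQRT hard thresholding estimator has mean-squared error $O(n^{-2\nu/(2\nu+1)}\log n)$ over Besov sequence balls $b^\nu_{p,q}(C)$ with $\nu>1/p$. Their proof relies on the Donoho–Johnstone oracle inequality for hard thresholding. We give a short, self-contained proof which uses one elementary bound on the loss, the inequalities of Jensen and Markov, and geometric series. It needs neither the oracle inequality nor the formula for the Gaussian risk, and it treats all $p$ together. The same lines give the smaller bound $O((\log n/n)^{2\nu/(2\nu+1)})$ for all $\nu>\max\{0,1/p-1/2\}$, uniformly in the parameter $\theta\in[0,1]$ of the estimator.

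**Keywords:** Hard thresholding, scale-dependent thresholds, Besov sequence balls, mean-squared error, elementary proof.

## 1 Introduction

Consider the estimation of $\mathbf f=(f(i/n))_{i=1}^n$ from the data

$$y_i=f(i/n)+\varepsilon_i,\qquad i=1,\ldots,n=2^J,\quad J\ge2, \tag{1}$$

where the errors are independent $N(0,\sigma^2)$ and $\sigma$ is known. We take $\sigma=1$; the general case follows by dividing the data by $\sigma$. The risk of an estimator is $\mathrm{MSE}(\hat{\mathbf f},\mathbf f)=n^{-1}\mathbb E\|\hat{\mathbf f}-\mathbf f\|_2^2$.

An orthonormal discrete wavelet transform turns (1) into

$$y_{j,k}=d_{j,k}+\varepsilon_{j,k},\qquad \varepsilon_{j,k}\sim N(0,1).$$

There is one smooth coefficient, with index $(-1,1)$, and there are $2^j$ detail coefficients at each scale $j=0,\ldots,J-1$. Given thresholds $t_j\ge0$, the hard thresholding estimator $\hat{\mathbf f}$ is the inverse transform of

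$$\hat d_{-1,1}=y_{-1,1},\qquad \hat d_{j,k}=y_{j,k}\,\mathbb I\{|y_{j,k}|>t_j\}\quad(j\ge0). \tag{2}$$

Donoho and Johnstone (1994) introduced the universal threshold $\sqrt{2\log n}$. To reduce oversmoothing while keeping reconstructions free of noise, Antoniadis and Fryzlewicz (2005) lowered it at coarse scales to

$$t_j=\sqrt{2\log n}\,\sqrt{\theta+(1-\theta)\frac{j}{J-1}}, \tag{3}$$

and called the resulting estimator SQRT. Their main result, Theorem 3.1 of that report, concerns fixed $\theta\in[\delta,1]$, where $\delta>0$. It bounds the risk over $b^\nu_{p,q}(C)$ by a multiple of $n^{-2\nu/(2\nu+1)}\log n$ when $0<p,q\le\infty$ and $\nu>1/p$.

There are two familiar routes to such bounds. The first, taken by Antoniadis and Fryzlewicz, passes through an oracle inequality. It handles thresholds as low as (3), but the inequality itself rests on an analysis of the exact Gaussian risk function (Donoho and Johnstone, 1994; She, 2009). The second compares the noise with half of the threshold (Delyon and Juditsky, 1996; Donoho et al., 1996). It is elementary, but needs thresholds larger than (3) to cover all $\nu$.

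Our proof is a modification of the second route which works for (3). If a coefficient survives thresholding, then either $|d_{j,k}|\ge1$, or its noise exceeds $t_j-1$ in absolute value. The Besov condition pays for survivors of the first kind, and Markov's inequality for those of the second. We bound the loss directly by a power of $|d_{j,k}|$, which is the quantity the Besov condition controls, so no intermediate "ideal risk" is needed.

Section 2 bounds the risk of one coefficient. Section 3 states the theorem, which is deduced in the Appendix by summation. Section 4 compares the argument with earlier ones, and Section 5 concludes. The proof uses no result from the papers cited.

## 2 A generic bound for a single coefficient

We use the convention $0^0=1$.

**Lemma 2.1** *Let $d\in\mathbb R$, $t\ge0$, $\varepsilon\sim N(0,1)$ and $\hat d=(d+\varepsilon)\,\mathbb I\{|d+\varepsilon|>t\}$. For $0\le r\le2$ and $0<\gamma<1$,*

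$$\mathbb E(\hat d-d)^2\le 2(1+t)^{2-r}|d|^r+K_\gamma\,e^{-(1-\gamma)t^2/2}, \tag{4}$$

*where $K_\gamma=\mathbb E\{\varepsilon^2e^{(1-\gamma)(1+|\varepsilon|)^2/2}\}<\infty$.*

**Proof.** If $|d+\varepsilon|\le t$, the loss is $d^2$, and $|d|\le t+|\varepsilon|$. Otherwise the loss is $\varepsilon^2$, and either $|d|\ge1$ or $1+|\varepsilon|>t$. Hence

$$(\hat d-d)^2\le |d|^r(t+|\varepsilon|)^{2-r}+|d|^r\varepsilon^2+\varepsilon^2\,\mathbb I\{1+|\varepsilon|>t\}. \tag{5}$$

Since $\mathbb E(t+|\varepsilon|)^2\le(1+t)^2$, Jensen's inequality bounds the mean of the first term by $(1+t)^{2-r}|d|^r$. The mean of the second is $|d|^r$, which is no larger. In the third, bound the indicator by $\exp[(1-\gamma)\{(1+|\varepsilon|)^2-t^2\}/2]$. This gives (4). The constant $K_\gamma$ is finite because its integrand is at most a multiple of $x^2e^{|x|-\gamma x^2/2}$. □

The only property of the thresholds that we shall need is

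$$2j\log2\le t_j^2\le2\log n,\qquad j=0,\ldots,J-1. \tag{6}$$

The thresholds (3) satisfy (6) for every $\theta\in[0,1]$, because $\log n=J\log 2$ and

$$\frac jJ\le\frac j{J-1}\le\theta+(1-\theta)\frac j{J-1}\le1 .$$

## 3 Risk of the SQRT estimator over Besov balls

Put $\tilde d_{j,k}=d_{j,k}/\sqrt n$ and $\tilde d_j=(\tilde d_{j,k})_{k=1}^{2^j}$. For $C>0$, the Besov sequence ball is

$$b^\nu_{p,q}(C)=\Big\{\tilde d:\ \sum_{j\ge0}\big(2^{j(\nu+1/2-1/p)}\|\tilde d_j\|_p\big)^q\le C^q\Big\},$$

with the usual supremum norms when $p$ or $q$ is infinite. Only the scales $j<J$ enter the risk. Whatever the value of $q$, each member of the ball satisfies

$$2^{-j/p}\|\tilde d_j\|_p\le C\,2^{-j(\nu+1/2)}\qquad\text{for all } j\ge 0. \tag{7}$$

**Theorem 3.1** *In model (1) with $\sigma=1$, let $\hat{\mathbf f}$ be the SQRT estimator with any $\theta\in[0,1]$, or more generally the estimator (2) with non-random thresholds satisfying (6). If $0<p,q\le\infty$ and $\nu>\max\{0,1/p-1/2\}$, then for every $n=2^J\ge4$,*

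$$
\begin{aligned}
\sup_{\tilde d\in b^\nu_{p,q}(C)}\mathrm{MSE}(\hat{\mathbf f},\mathbf f)
&=\frac1n+\sup_{\tilde d\in b^\nu_{p,q}(C)}\sum_{j=0}^{J-1}\sum_{k=1}^{2^j}\mathbb E\Big(\frac{\hat d_{j,k}}{\sqrt n}-\tilde d_{j,k}\Big)^2\\
&\le C_0\Big(\frac{\log n}{n}\Big)^{\frac{2\nu}{2\nu+1}}\le C_0\log(n)\,n^{-\frac{2\nu}{2\nu+1}},
\end{aligned}
$$

*where $C_0$ depends only on $\nu$, $p$ and $C$.*

Taking $\nu>1/p$ and $\theta\in[\delta,1]$ gives the theorem of Antoniadis and Fryzlewicz in full. For general $\sigma$, multiply the thresholds by $\sigma$ and apply the theorem to $y_i/\sigma$ with radius $C/\sigma$; the term $1/n$ then becomes $\sigma^2/n$. The rate $(\log n/n)^{2\nu/(2\nu+1)}$ is the one familiar from universal thresholding (Donoho et al., 1995). The proof of Theorem 3.1 is in the Appendix.

## 4 Comparison with earlier proofs

### 4.1 Comparison with proofs based on an oracle inequality

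Antoniadis and Fryzlewicz apply the hard thresholding oracle inequality at each scale, with a sample size parameter matched to $t_j$. This requires $n^\theta\ge4$. They estimate the sum of the remainders by an integral. They then bound the ideal risk $\sum_{j,k}\min\{\tilde d_{j,k}^2,n^{-1}\}$, once for $p\le2$ and once for $p>2$.

A self-contained version of that proof must also establish the oracle inequality. Its usual proof writes the risk in terms of the normal density and distribution function, and controls the dependence on $d$ by calculus; see She (2009) for a nonasymptotic treatment. Here all of that is replaced by the two sentences leading to (5).

The saving is possible because the oracle inequality is more precise than the theorem requires. It makes the pure noise contribution to the MSE of order at most $\log(n)/n$, whereas order $n^{-2\nu/(2\nu+1)}$ is enough. We can therefore give up the fraction $\gamma=1/(2\nu+1)$ of the Gaussian exponent, and the shift from $t$ to $t-1$ then costs only a constant. We do not recover the sharp constant of the oracle inequality.

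Two ingredients of our proof are standard and also occur in theirs. One is the passage from a squared coefficient to a smaller power of it; see also Zhou and Hwang (2005). The other is the division of the scales into coarse and fine.

### 4.2 Comparison with proofs based on a pointwise inequality

Bounding the loss before taking expectations is also an established idea, and the closest precedent for (5) is the inequality

$$(\hat d-d)^2\le c\,\big[\min\{d^2,t^2\}+\varepsilon^2\,\mathbb I\{|\varepsilon|\ge t/2\}\big], \tag{8}$$

with $c$ an absolute constant. See Delyon and Juditsky (1996), and equation (11) of Chesneau and Lecué (2006). Rigollet and Hütter (2023, Chapter 2) give the corresponding high-probability argument.

Inequality (8) does not yield the theorem. At the finest scale, (3) gives $t=\sqrt{2\log n}$, and

$$\mathbb E\,\varepsilon^2\,\mathbb I\{|\varepsilon|\ge t/2\}\ \ge\ \frac t2\,\mathbb E\,|\varepsilon|\,\mathbb I\{|\varepsilon|\ge t/2\}=\frac{t\,n^{-1/4}}{\sqrt{2\pi}}.$$

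Half of all coefficients lie at that scale, so the resulting bound on the MSE is at least of order $n^{-1/4}$. This is too large whenever $\nu>1/6$.

One could move the split in (8) to $(1-\eta)t$, tune $\eta$ to $\nu$, and then estimate the sum of the minima. Inequality (5) avoids both the tuned split and the minima. Its free exponent also lets one formula serve at every scale: $r=0$ at coarse scales and $r=\min\{p,2\}$ at fine ones.

## 5 Conclusion

For Gaussian noise of known variance, the Besov risk bound for SQRT follows from the pointwise inequality (5) and a summation over scales. The square-root shape of the thresholds matters only through (6). The upper bound in (6) limits the cost of discarding a coefficient, and the lower bound limits the noise that survives among the $2^j$ coefficients at scale $j$.

## A Proof of Theorem 3.1

Let $R_j=\sum_{k}\mathbb E(\hat d_{j,k}-d_{j,k})^2$. The transform is orthonormal and the smooth coefficient has risk $1$, so $n\,\mathrm{MSE}(\hat{\mathbf f},\mathbf f)=1+\sum_{j=0}^{J-1}R_j$. This gives the stated equality. Put

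$$\gamma=\frac1{2\nu+1},\qquad T=1+\sqrt{2\log n},\qquad N=(n/T^2)^\gamma,\qquad \rho=\min\{p,2\}.$$

The hypothesis on $\nu$ says exactly that $\beta:=\rho(\nu+1/2)>1$.

For $0<r\le\rho$, the monotonicity of power means (Jensen's inequality) and (7) give

$$\Big(2^{-j}\sum_k|d_{j,k}|^r\Big)^{1/r}\le \sqrt n\,2^{-j/p}\|\tilde d_j\|_p\le C\sqrt n\,2^{-j(\nu+1/2)}=CT\,(N/2^j)^{\nu+1/2}.$$

By (6), $1+t_j\le T$ and $e^{-t_j^2/2}\le2^{-j}$. Summing (4) over $k$ therefore yields

$$R_j\le 2C^r\,T^2\,2^j\,(N/2^j)^{r(\nu+1/2)}+K_\gamma2^{j\gamma}. \tag{9}$$

This also holds for $r=0$, directly from (4).

Use (9) with $r=0$ when $2^j\le N$, and with $r=\rho$ when $2^j>N$. All the resulting sums are geometric:

$$
\begin{aligned}
\sum_{j=0}^{J-1}R_j
&\le2T^2\sum_{j\ge0:\,2^j\le N}2^j+2C^\rho T^2N\sum_{j\ge 0:\,2^j>N}(N/2^j)^{\beta-1}+K_\gamma\sum_{j=0}^{J-1}2^{j\gamma}\\
&\le\Big(4+\frac{2C^\rho}{1-2^{1-\beta}}\Big)T^2N+\frac{K_\gamma}{2^\gamma-1}\,n^\gamma .
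\end{aligned}
$$

Since $n\ge4$, we have $\log n>1$ and $T^2\le2+4\log n\le6\log n$. Hence

$$1\le n^\gamma\le T^2N=n^\gamma T^{2(1-\gamma)}\le6\,n^\gamma(\log n)^{1-\gamma}.$$

Thus $1+\sum_jR_j\le C_0\,n^\gamma(\log n)^{1-\gamma}$, with $C_0$ depending only on $\nu$, $p$ and $C$. Dividing by $n$ and using $1-\gamma=2\nu/(2\nu+1)$ proves the first inequality of the theorem. The second follows from $\log n>1$. □
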